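\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}

\title{Smoothed Analysis of the Homotopy Method without the Path,\\
and Short Proofs for Nash Equilibria and Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

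\begin{document}
\maketitle

\begin{abstract}
Attias, Dagan, Daskalakis, Yao and Zampetakis proved that, under
bounded-density perturbations, the predictor--corrector homotopy method solves
fixed-point problems and variational inequalities on the $n$-dimensional ball
to accuracy $\eps$ in time $2^{O(n)}\mathrm{poly}(1/p)/\eps$, with probability
$1-p$. We give a short proof of this theorem for the same algorithm, with the
same dependence on every parameter. The proof never constructs the homotopy
path. An induction shows that no iterate comes back near an earlier one, so the
iterates are centers of disjoint balls on which the homotopy is small, and
Fubini's theorem bounds the volume available to these balls. We also derive the
two cover-based bounds of the same authors, for Nash equilibria and for fixed
points and variational inequalities, from a single bisection lemma, with no
enumeration of supports and no boundary cases.
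\end{abstract}

\section{Introduction}

A continuous self-map of a ball has a fixed point, by Brouwer's theorem, but
locating one can take exponentially many queries~\cite{HPV89,Rub16}. A classical
approach for smooth maps is to deform a trivial equation into the given one and
to follow the solutions numerically~\cite{KLY76,CMY78,AG03}. The classical
theory shows that the solutions generically form a curve with a useful endpoint.
It does not say how long the computation takes.

Attias, Dagan, Daskalakis, Yao and Zampetakis~\cite{ADDYZ} obtained a running
time in the framework of smoothed analysis~\cite{ST04}. They make each part of
the classical picture quantitative. The implicit function theorem produces the
curve. A union bound over nets of the ball and of spherical bands shows that it
is well conditioned. Cell counting and the area formula bound its length.
Finally, a curvature bound lets them match each iterate with a point of the
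curve and measure progress in arc length. Their theorem, however, speaks only
about a finite sequence of iterates.

\begin{question}
Can one count the iterates directly, without comparing them with a curve?
\end{question}

\paragraph{This Work.}
We answer this question affirmatively, and we shorten the proofs of the other
two upper bounds of~\cite{ADDYZ} as well. The theorems are theirs; the
contribution here is the proofs.
\begin{itemize}
\item \textbf{Homotopy Path-Following (Theorem~\ref{thm:homotopy}).} This is the
main result. We analyze Algorithm~4 of~\cite{ADDYZ}, keeping its step-size
formula and stopping rule. The proof consists of five short lemmas and uses
Taylor's inequality, Fubini's theorem and Markov's inequality. It needs no
implicit function theorem, arc length, curvature, area formula or net.
\item \textbf{Cover-Based Search (Theorems~\ref{thm:cover}
and~\ref{thm:nash}).} A classical change of variables turns each problem into an
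unconstrained equation whose values still have bounded density. We solve that
equation by bisecting cubes. These algorithms are variants of those
in~\cite{ADDYZ} and meet the same bounds.
\end{itemize}
No result of~\cite{ADDYZ} is used in the proofs. We do not revisit the query
lower bound, which that paper deduces from~\cite{Rub16}.

\subsection{Main Results}

Norms are Euclidean, or operator norms for matrices, unless marked otherwise.
Let $\cB$ be the closed unit ball of $\R^n$ and $\omega_n$ its volume. We use
the standard estimates
\[
\omega_n\le(5/\sqrt n)^n,\qquad 2\omega_{n-1}/n\le\omega_n\le2\omega_{n-1}.
\]
The letter $\cC$ stands for universal constants. Time counts oracle calls and
exact real operations. All algorithms are deterministic, and probabilities refer
to the random instance.

\subsubsection{Fixed Points and Variational Inequalities}

\begin{definition}
A point $x\in\cB$ is an \emph{$\eps$-approximate fixed point} of
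$F:\cB\to\cB$ if $\|F(x)-x\|\le\eps$. It is an \emph{$\eps$-approximate
solution of the variational inequality} (VI) for $F:\cB\to\R^n$ if
\[
g(x):=\max_{y\in\cB}\langle F(x),y-x\rangle=\|F(x)\|-\langle F(x),x\rangle\le\eps .
\]
\end{definition}

The map $F$ is random, and the parameters below are deterministic.

\begin{assumption}[Values]\label{asm:values}
Every realization of $F$ is $L_1$-Lipschitz and bounded in norm by $L_0$. For
each $x\in\cB$, the vector $F(x)$ has density at most $P_v$.
\end{assumption}

\begin{assumption}[Derivatives]\label{asm:deriv}
Every realization of $F$ has an $L_2$-Lipschitz Jacobian $J_F$. For each
$x\in\cB$ and unit vector $u$, the pair $(F(x),J_F(x)^\top u)$ has density at
most $P_d$.
\end{assumption}

\begin{theorem}[Homotopy method; {\cite[Theorems 1.14 and 4.17]{ADDYZ}}]
\label{thm:homotopy}
Let Assumptions~\ref{asm:values} and~\ref{asm:deriv} hold, let $n\ge2$,
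$\eps>0$ and $0<p<1$, and put $a=L_0+L_1$. With probability at least $1-p$, the
predictor--corrector method (Algorithm~\ref{alg:path}, with $\theta$ as in
Section~\ref{sec:final}) returns an $\eps$-approximate VI solution in time
\[
\cC^n\max\left\{\frac{P_v}{n^{n/2}}\cdot\frac{a^{n+1}}{p\,\eps},\ \
\frac{P_d}{n^n}\cdot\frac{P_v}{n^{n/2}}\cdot\frac{a^{3n-2}(a+L_2)^2}{p^2}\right\}.
\]
If $F$ maps $\cB$ to itself, the method applied to $F(x)-x$ returns an
$\eps$-approximate fixed point, with the same guarantee for $a=3+L_1$.
\end{theorem}

\begin{theorem}[Cover-based search; {\cite[Theorem 3.3 and Corollary 3.7]{ADDYZ}}]
\label{thm:cover}
Let Assumption~\ref{asm:values} hold and let $0<\eps\le1$. Put
$(R,\Lambda,\delta)=(1,\,1+L_1,\,\eps)$ for the fixed-point problem and
$(R,\Lambda,\delta)=(1+L_0,\,2+L_1,\,\eps/2)$ for the VI. There is an algorithm
that always returns an $\eps$-approximate solution and whose expected number of
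evaluations of $F$ is at most
\[
(18\Lambda R)^nP_v\,\omega_n\bigl(1+\lceil\log_2(\Lambda R/\delta)\rceil\bigr).
\]
It spends time $\mathrm{poly}(n)$ per evaluation.
\end{theorem}

\subsubsection{Nash Equilibria in Normal-Form Games}

Consider a game with $m$ players, $n$ actions each, and payoffs in $[0,1]$. For
a mixed profile $x$, let $U_{i,b}(x)$ be the expected payoff of action $b$ to
player $i$ against $x_{-i}$. The profile is an \emph{$\eps$-Nash equilibrium} if
$\max_bU_{i,b}(x)\le\sum_bx_{i,b}U_{i,b}(x)+\eps$ for every $i$.

\begin{assumption}[Games]\label{asm:games}
For some $M\ge1$ and each profile $x$, the vector $U(x)\in[0,1]^{mn}$ has
density at most $M^{mn}$.
\end{assumption}

\begin{theorem}[Nash equilibria; {\cite[Theorem 1.19]{ADDYZ}}]\label{thm:nash}
Let Assumption~\ref{asm:games} hold and let $0<\eps\le1$. There is an algorithm
that always returns an $\eps$-Nash equilibrium and whose expected number of
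evaluations of $U$ is at most
\[
(96\,mM)^{mn}\bigl(1+\lceil\log_2(2m/\eps)\rceil\bigr).
\]
It spends additional time $\mathrm{poly}(mn)$ per evaluation.
\end{theorem}

\subsection{Proof Overview for Theorem~\ref{thm:homotopy}}

The algorithm takes steps of length about $h$ among the points where the homotopy
$K(x,t)=(1-t)x-tF(x)/a$ is small. Suppose that the Jacobian of $K$ is well
conditioned at all such points.

\paragraph{Why the iterates never return.}
Close to an iterate $z_i$, the near-zeros of $K$ lie almost on a line. The
neighbors $z_{i-1}$ and $z_{i+1}$ lie along this line too, one on each side of
$z_i$. A later iterate that approached $z_i$ would therefore be closer to one of
the neighbors. Taking $z_i$ to be the nearest earlier iterate gives a
contradiction.

\paragraph{Counting the iterates.}
The balls of radius $h/2$ around the iterates are thus disjoint, and
$\|K\|\le2h$ on each of them. Up to factors depending on $n$, each ball has
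volume $h^{n+1}$, while $\{\|K\|\le2h\}$ has expected volume $h^n$. So there are
about $1/h$ iterates.

\paragraph{Conditioning.}
We probe $K$ at one random point, in one random direction. If an ill-conditioned
near-zero exists, Lipschitz continuity gives the probe a definite chance of
detecting it. The density assumption says that the chance of a detection is much
smaller than this.

\subsection{Proof Overview for Theorems~\ref{thm:cover} and~\ref{thm:nash}}

Most of the work in the original proofs comes from the constraints. For games,
each support is searched separately on its own grid. For VIs, the projected
point $\Pi(x+F(x))$ has no density, so the sphere needs a separate count. Both
difficulties disappear if one projects \emph{before} evaluating. For fixed $z$,
the vector $F(\Pi z)+\Pi z-z$ is a deterministic translate of a value of $F$,
and it inherits the density bound.

\subsection{Further Related Work}

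The closest work is~\cite{ADDYZ}, and we know of no other proof of
Theorem~\ref{thm:homotopy}. Besides the model and the algorithm, we keep three
observations from it. Short chords between zeros are almost tangent (their
Lemmas 4.6 and 4.16). A nearly singular direction at a near-zero $(x,t)$ forces
$t\ge1/4$ and is almost orthogonal to $x$ (their Section 4.3.2). In a grid
search, the chance that a cell survives offsets the number of cells; they credit
that algorithm to an anonymous reviewer.

Bounds on the number of continuation steps are usually expressed through a
weighted length of the path; see~\cite{Lee25} for a recent example. Our
no-return lemma is closer in spirit to the reason that pivoting methods cannot
cycle~\cite{LH64,Sca67}. Thickening a degenerate point to a ball and integrating
is a known device: Nazarov and Sodin~\cite[Lemma 7]{NS16} use it for a
quantitative form of Bulinskaya's lemma.

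Bisection with an exclusion test is classical~\cite{Kea87,XZW96}, and Berg and
Sandholm~\cite{BS17} apply it to games. The map $F(\Pi z)+\Pi z-z$ is, up to
signs, the \emph{normal map} of Robinson~\cite{Rob92}. For games it gives the
coordinates of Kohlberg and Mertens~\cite{KM86}, which Govindan and
Wilson~\cite{GW03} use for computation.

\paragraph{Organization.}
Section~\ref{sec:nash} proves the bisection lemma and Theorem~\ref{thm:nash},
and Section~\ref{sec:cover} proves Theorem~\ref{thm:cover}.
Section~\ref{sec:path} proves Theorem~\ref{thm:homotopy} and can be read
independently of them.

\section{Smoothed Analysis of Approximate Nash Equilibria}\label{sec:nash}

\subsection{The Bisection Algorithm}

In this subsection $\|\cdot\|$ is either the $\ell_2$ or the $\ell_\infty$ norm
on $\R^d$. The \emph{radius} of a cube is the distance from its center to a
vertex.

\begin{algorithm}[H]
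\caption{Bisection}\label{alg:bisect}
\begin{algorithmic}[1]
\Require A $\Lambda$-Lipschitz map $\Phi:\R^d\to\R^d$; a finite set $\cQ_0$ of
closed cubes of radius $r$ from an axis-parallel grid; a tolerance
$0<\delta\le\Lambda r$
\State $\ell\gets\lceil\log_2(\Lambda r/\delta)\rceil$
\For{$k=0,\dots,\ell$}
\State Keep the cubes of $\cQ_k$ whose center $c$ satisfies
$\|\Phi(c)\|\le\Lambda r2^{-k}$
\State If $k<\ell$, form $\cQ_{k+1}$ by cutting each kept cube into $2^d$ equal cubes
\EndFor
\State \Return the center of a kept cube of $\cQ_\ell$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bisect}
Fix $\cQ_0$, with union $S$. Let $\Phi$ be a random $\Lambda$-Lipschitz map that
always has a zero in $S$, and let each $\Phi(z)$ have density at most $P$. Then
Algorithm~\ref{alg:bisect} always returns a point with $\|\Phi\|\le\delta$. Its
expected number of evaluations is at most
$|\cQ_0|+\ell\,(6\Lambda)^dP\Vol(S)$.
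\end{lemma}

\begin{proof}
A cube containing a zero is always kept, which gives the first claim. The cubes
that can occur at level $k$ form a fixed family of $\Vol(S)/s^d$ cubes, where
$s$ is their side. Such a cube is kept only if $\Phi(c)$ lies in a fixed ball,
of volume $(\Lambda s)^d$ for $\ell_\infty$ and $\omega_d(\Lambda s\sqrt d/2)^d$
for $\ell_2$. Both volumes are at most $(3\Lambda s)^d$. So on average at most
$(3\Lambda)^dP\Vol(S)$ cubes are kept at each level, and each causes $2^d$
evaluations at the next.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nash}}

Let $d=mn$. For $z\in\R^d$, let $\tau_i=\tau_i(z)$ be the unique number with
$\sum_b(z_{i,b}-\tau_i)_+=n$; it can be found by sorting. Define a mixed profile
$x(z)$ and a map $\Phi$ by
\[
x_{i,b}(z)=\frac{(z_{i,b}-\tau_i)_+}{n},\qquad
\Phi_{i,b}(z)=U_{i,b}(x(z))-\min\{z_{i,b},\tau_i\}.
\]
Neither $\tau_i(z)$ nor $x(z)$ depends on the game, so $\Phi(z)$ has density at
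most $M^d$.

If $\|\Phi(z)\|_\infty\le\eps/2$, then every action of player $i$ pays at most
$\tau_i+\eps/2$, and every action in the support of $x_i(z)$ pays at least
$\tau_i-\eps/2$. Hence $x(z)$ is an $\eps$-Nash equilibrium.

Next, $\tau_i$ is monotone in $z$ and commutes with adding a constant to all
coordinates. So moving $z$ by $\eta$ in $\ell_\infty$ moves $\tau_i$ by at most
$\eta$, and moves $x_i(z)$ by at most $2\eta$ in $\ell_1$. As $U_{i,b}$ is linear
in each opponent's strategy with coefficients in $[0,1]$, it moves by at most
$2(m-1)\eta$. Thus $\Phi$ is $2m$-Lipschitz in $\ell_\infty$.

Finally, let $x^*$ be an exact equilibrium, which exists by Nash's
theorem~\cite{Nas51}, and put $z^*=U(x^*)+nx^*$. If $\pi_i$ is the equilibrium
payoff of player $i$, then $U_{i,b}(x^*)\le\pi_i$, with equality when
$x^*_{i,b}>0$. Hence $(z^*_{i,b}-\pi_i)_+=nx^*_{i,b}$, which gives
$\tau_i(z^*)=\pi_i$, $x(z^*)=x^*$ and $\Phi(z^*)=0$. The coordinates of $z^*$
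are nonnegative and sum to at most $2d$. So $z^*$ lies in one of the
$\binom{3d}{d}\le8^d$ cubes $q+[0,1]^d$ with $q\in\mathbb Z_{\ge0}^d$ and
$\|q\|_1\le2d$. Apply Lemma~\ref{lem:bisect} to these cubes, with $\Lambda=2m$,
$r=1/2$ and $\delta=\eps/2$. \qed

\section{Smoothed Analysis of Fixed-Point Computation via Bisection}
\label{sec:cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $G(x)=F(x)$ for the fixed-point problem and $G(x)=x+F(x)$ for the VI, so
that $\|G\|\le R$. Let $\Pi$ be the Euclidean projection onto $\cB$, and put
\[
\Phi(z)=G(\Pi z)-z .
\]
This map is $\Lambda$-Lipschitz, and each $\Phi(z)$ has density at most $P_v$.
Brouwer's theorem, applied to $G\circ\Pi$, gives a zero in $R\cB$.

Suppose that $\|\Phi(z)\|\le\delta$ and let $x=\Pi z$. For the fixed-point
problem, $\|F(x)-x\|=\|\Pi F(x)-\Pi z\|\le\|\Phi(z)\|\le\eps$. For the VI,
$F(x)=\Phi(z)+(z-x)$ and $\langle z-x,y-x\rangle\le0$ for all $y\in\cB$, so
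$g(x)\le2\delta=\eps$.

Let $\cQ_0$ consist of the grid cubes of side $2R/\sqrt n$ that meet $R\cB$,
listed by a search through adjacent cubes from the origin. They have radius $R$
and lie in $3R\cB$. So $\Vol(S)\le\omega_n(3R)^n$ and $|\cQ_0|\le8^n$.
Lemma~\ref{lem:bisect} bounds the expected number of evaluations by
$8^n+\ell(18\Lambda R)^nP_v\omega_n$. Since $F(0)\in R\cB$, we have
$P_v\omega_nR^n\ge1$, and the stated bound follows.
\end{proof}

\section{Smoothed Analysis of the Predictor--Corrector Method}\label{sec:path}

\subsection{The Homotopy and the Algorithm}

Put $f=F/a$, so that $\|f\|\le1$ and $\|J_f\|\le1$. For $z=(x,t)$ in the convex
set $Z=\cB\times[0,1]$, the homotopy and its Jacobian are
\[
K(z)=(1-t)x-tf(x),\qquad J(z)=\bigl[\,(1-t)I-tJ_f(x)\ \big|\ -x-f(x)\,\bigr].
\]
The two blocks have norms at most $1$ and $2$, so $\|J\|\le3$ and $K$ is
$3$-Lipschitz. Their Lipschitz constants are at most $1+(L_1+L_2)/a$ and
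$1+L_1/a$, so $J$ is $L$-Lipschitz with $L=2(a+L_1+L_2)/a\ge2$. Taylor's
inequality reads
\begin{equation}\label{eq:taylor}
\|K(z+d)-K(z)-J(z)d\|\le L\|d\|^2/2\qquad(z,\,z+d\in Z).
\end{equation}

\begin{algorithm}[H]
\caption{Predictor--corrector method {\cite[Algorithm 4]{ADDYZ}}}\label{alg:path}
\begin{algorithmic}[1]
\Require Oracles for $F$ and $J_F$; bounds $L_0,L_1,L_2$; accuracy $\eps$;
a parameter $0<\theta\le1$
\State $h\gets\min\{\theta/(64L),\ \eps/(128a)\}$, \ $z_0\gets0$, \
$v_{-1}\gets(f(0),1)/\|(f(0),1)\|$
\For{$i=0,1,2,\dots$, writing $z_i=(x_i,t_i)$,}
\State \textbf{if} $\|F(x_i)\|\le\eps/2$ \textbf{then return} $x_i$
\State \textbf{if} $x_i\ne0$, $\|x_i\|\ge1-\eps/(2a)$ and
$g(x_i/\|x_i\|)\le\eps$ \textbf{then return} $x_i/\|x_i\|$
\State Take the unit vector $v_i\in\ker J(z_i)$ with $\langle v_i,v_{i-1}\rangle>0$
\State $y_i\gets z_i+hv_i$ \Comment{predictor}
\State $z_{i+1}\gets y_i+c_i$, where $c_i\perp v_i$ and $J(y_i)c_i=-K(y_i)$
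\Comment{corrector}
\EndFor
\end{algorithmic}
\end{algorithm}

Since $g\le2\|F\|$, any returned point is an $\eps$-approximate VI solution. It
remains to show that the steps are well defined and to count them. We do this
under the following condition.

\begin{property}[Regularity]\label{prop:reg}
If $z\in Z$ and $\|K(z)\|\le\theta/L$, then $\|J(z)^\top u\|\ge\theta$ for every
unit vector $u\in\R^n$.
\end{property}

\begin{theorem}\label{thm:packing}
Let $W=\Vol\{z\in Z:\|K(z)\|\le2h\}$. Under Property~\ref{prop:reg},
Algorithm~\ref{alg:path} is well defined, stays in $Z$, and returns after $N$
steps, where
\[
N\le2+\frac{W}{\omega_{n+1}(h/2)^{n+1}}.
\]
\end{theorem}

\subsection{Algorithm Analysis}

Fix a realization of $F$ with Property~\ref{prop:reg}. We will use
$Lh\le\theta/64$ and $h\le1/128$. Call $z\in Z$ a \emph{near-zero} if
$\|K(z)\|\le Lh^2$. Since $Lh^2\le h/64\le\theta/L$, all $n$ singular values of
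$J(z)$ are at least $\theta$ at a near-zero. So $\ker J(z)$ is spanned by a unit
vector $v$, and
\begin{equation}\label{eq:perp}
\|d-\langle d,v\rangle v\|\le\|J(z)d\|/\theta\qquad\text{for all }d\in\R^{n+1}.
\end{equation}
The point $z_0=0$ is a near-zero. As $J(0)=[I\mid-f(0)]$, we have $v_0=v_{-1}$,
and the last coordinate of $v_0$ is at least $1/\sqrt2$.

Say that step $i$ \emph{has room} if the ball of radius $h/32$ around $y_i$ lies
in $Z$. The next three lemmas form an induction showing that every step has room.

\begin{lemma}[The steps are almost straight]\label{lem:step}
Suppose that steps $0,\dots,j-1$ have room. Then $z_0,\dots,z_j$ and
$v_0,\dots,v_j$ are well defined, each $z_i$ is a near-zero, and whenever the
indices lie in $\{0,\dots,j\}$,
\begin{equation}\label{eq:straight}
h\le\|z_{i+1}-z_i\|\le1.05h,\qquad \|z_{i\pm1}-(z_i\pm hv_i)\|\le h/10 .
\end{equation}
\end{lemma}

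\begin{proof}
Let $i<j$ and assume inductively that $z_i$ is a near-zero. By
\eqref{eq:taylor}, $\|K(y_i)\|\le\frac32Lh^2$. For $c\perp v_i$,
\eqref{eq:perp} gives $\|J(y_i)c\|\ge(\theta-Lh)\|c\|\ge\frac34\theta\|c\|$. So
$J(y_i)$ maps $v_i^\perp$ bijectively onto $\R^n$. Thus $c_i$ exists, is unique,
and satisfies $\|c_i\|\le2Lh^2/\theta\le h/32$. By \eqref{eq:taylor} again,
$\|K(z_{i+1})\|\le L\|c_i\|^2/2$, so $z_{i+1}$ is a near-zero.

A unit vector $v\in\ker J(z_{i+1})$ has
$\|J(z_i)v\|\le L\|z_{i+1}-z_i\|\le2Lh$. By \eqref{eq:perp}, its component
orthogonal to $v_i$ has norm at most $1/32$. So $v_{i+1}$ is well defined and
$\|v_{i+1}-v_i\|\le1/16$. Now \eqref{eq:straight} follows from
$z_{i+1}-z_i=hv_i+c_i$, $c_i\perp v_i$ and $\frac1{16}+\frac1{32}<\frac1{10}$.
\end{proof}

\begin{lemma}[No return]\label{lem:noreturn}
Suppose that steps $0,\dots,j-1$ have room. Then $\|z_j-z_i\|\ge1.8h$ for all
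$0\le i\le j-2$.
\end{lemma}

\begin{proof}
We use induction on $j$; there is nothing to prove for $j\le1$. Choose
$i\le j-2$ so that $d=z_j-z_i$ is shortest, and suppose that $\|d\|<1.8h$.
Applying \eqref{eq:straight} at $z_{j-1}$ gives $\|z_j-z_{j-2}\|\ge1.8h$, so
$i\le j-3$. The induction hypothesis then gives
$\|d\|\ge\|z_{j-1}-z_i\|-1.05h\ge3h/4$.

Write $d=sv_i+w$ with $w\perp v_i$. Both $z_i$ and $z_j$ are near-zeros, so
\eqref{eq:taylor} gives $\|J(z_i)d\|\le4Lh^2$. By \eqref{eq:perp},
\[
\|w\|\le h/16,\qquad\text{and hence}\qquad |s|\ge11h/16 .
\]
Let $k=i+1$ if $s>0$ and $k=i-1$ if $s<0$. We cannot have both $i=0$ and $s<0$,
since then $t_j\le s/\sqrt2+h/16<0$. So $0\le k\le j-2$. By
\eqref{eq:straight}, and because $\bigl||s|-h\bigr|\le|s|-3h/8$,
\[
\|z_j-z_k\|\le\bigl||s|-h\bigr|+\frac h{16}+\frac h{10}<|s|\le\|d\| .
\]
This contradicts the choice of $i$.
\end{proof}

\begin{lemma}[The next step has room]\label{lem:room}
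Suppose that steps $0,\dots,j-1$ have room and that the algorithm does not
return at $z_j$. Then step $j$ has room. If $j\ge2$, the whole ball of radius
$1.05h$ around $z_j$ lies in $Z$.
\end{lemma}

\begin{proof}
Write $z_j=(x,t)$ and recall that $\|K(z_j)\|\le h/64$. We check the three parts
of the boundary of $Z$.

\emph{Top.} If $t\ge1-2h$, then $t\|f(x)\|\le(1-t)+\|K(z_j)\|\le3h$. So
$\|F(x)\|\le6ah\le\eps/2$, and the algorithm returns. Hence $t<1-2h$.

\emph{Side.} If $\|x\|\ge1-2h$, put $u=x/\|x\|$. Then
$1-2t\le\|K(u,t)\|\le7h$, so $t\ge1/4$. For $y\in\cB$ we have
$\langle u,y-u\rangle\le0$, and therefore
\[
t\langle f(u),y-u\rangle=(1-t)\langle u,y-u\rangle-\langle K(u,t),y-u\rangle\le14h .
\]
So $g(u)\le56ah\le\eps$. Also $\|x\|\ge1-\eps/(2a)$, so the algorithm returns.
Hence $\|x\|<1-2h$.

\emph{Bottom.} If $j\le1$, the last coordinate of $v_j$ is at least
$1/\sqrt2-1/16$, so that of $y_j$ exceeds $h/32$. If $j\ge2$, then $t>1.05h$.
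Otherwise $(1-t)\|x\|\le t+h/64$ would give $\|x\|\le1.1h$ and so
$\|z_j-z_0\|<1.6h$, contrary to Lemma~\ref{lem:noreturn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By Lemma~\ref{lem:room} and induction, every step taken has room, so all three
lemmas apply throughout the run. Consider the open balls of radius $h/2$ around
the iterates $z_j$, $j\ge2$, at which the algorithm does not return. They are
disjoint by \eqref{eq:straight} and Lemma~\ref{lem:noreturn}, and they lie in
$Z$ by Lemma~\ref{lem:room}. On them $\|K\|\le h/64+3h/2\le2h$. So their total
volume is at most $W$.
\end{proof}

\subsection{High-Probability Regularity and Volume Bounds}

Now $F$ is random again. Put
\[
V=a^nP_v\,\omega_n,\qquad D=a^{2n}P_d\,\omega_n^2 .
\]
For fixed $x$, the vector $f(x)$ falls in a given ball of radius $r$ with
probability at most $Vr^n$. For fixed $x$ and unit $u$, the vectors $f(x)$ and
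$J_f(x)^\top u$ fall in given balls of radii $r$ and $r'$ with probability at
most $D(rr')^n$. Taking unit balls shows that $V,D\ge1$. Both lemmas below use
the identity
\begin{equation}\label{eq:identity}
x=K(x,t)+t\,(x+f(x)).
\end{equation}

\begin{lemma}[Regularity]\label{lem:reg}
For $0<\theta\le1/10$, Property~\ref{prop:reg} fails with probability at most
$\cC^nDL\theta$.
\end{lemma}

\begin{proof}
Let $q$ be the probability of failure, and put $\delta=\theta/L\le\theta/2$.
Draw $z=(x,t)\in Z$ and $u\in\mathbb S^{n-1}$ uniformly, independently of each
other and of $F$. We estimate in two ways the probability of the event
\[
\mathcal E:\qquad \|K(z)\|\le4\delta\quad\text{and}\quad\|J(z)^\top u\|\le5\theta .
\]

First fix an $F$ for which the property fails, with witnesses $z^*$ and $u^*$.
The Lipschitz bounds show that $\mathcal E$ holds whenever
$\|z-z^*\|\le\delta$ and $\|u-u^*\|\le\theta$. The first condition has
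probability at least $(\delta/3)^{n+1}$, since it holds on the subset
$z^*+\frac\delta3(Z-z^*)$ of $Z$. The second defines a cap whose projection onto
$(u^*)^\perp$ contains a ball of radius $\theta/2$. The sphere has area
$n\omega_n\le2n\omega_{n-1}$, so
\[
\Pr[\mathcal E]\ge q\cdot(\delta/3)^{n+1}\cdot\frac{(\theta/2)^{n-1}}{2n}.
\]

On the other hand, $\mathcal E$ implies two conditions that do not involve $F$.
The first block of $J$ gives $1-2t\le5\theta\le1/2$. The last column gives
$|\langle u,x+f(x)\rangle|\le5\theta$, which we insert into
\eqref{eq:identity}. Thus
\[
t\ge1/4,\qquad|\langle u,x\rangle|\le4\delta+5\theta\le7\theta .
\]
Given $u$, the point $x$ lies in this slab with probability at most
$14\theta\,\omega_{n-1}/\omega_n\le7n\theta$. Given $(z,u)$ with $t\ge1/4$, the
event $\mathcal E$ confines $f(x)$ and $J_f(x)^\top u$ to fixed balls of radii
$16\delta$ and $20\theta$. Hence
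\[
\Pr[\mathcal E]\le7n\theta\cdot D\,(16\delta)^n(20\theta)^n .
\]
Comparing the two estimates gives $q\le\cC^nD\theta^2/\delta=\cC^nDL\theta$.
\end{proof}

\begin{lemma}[Volume]\label{lem:vol}
$\E[W]\le V\omega_n(8h)^n$.
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to prove this bound for the expected volume of
each slice $\{x\in\cB:\|K(x,t)\|\le2h\}$. By \eqref{eq:identity}, the slice lies
in the ball of radius $2h+2t$ around $0$. If $t\le h$, its volume is therefore at
most $\omega_n(4h)^n$. If $t>h$, each $x$ belongs to it with probability at most
$V(2h/t)^n$, so its expected volume is at most
$\omega_n(4t)^n\cdot V(2h/t)^n$.
\end{proof}

\subsection{Final Analysis}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:homotopy}]
Take $\theta=p/(\cC_0^nDL)$, where $\cC_0$ is any sufficiently large universal
constant. Then $\theta\le1/10$, and by Lemma~\ref{lem:reg},
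Property~\ref{prop:reg} fails with probability at most $p/2$. The step size $h$
is deterministic, so Lemma~\ref{lem:vol} and Markov's inequality give
$W\le2V\omega_n(8h)^n/p$ except with probability $p/2$. Outside these two
events, Theorem~\ref{thm:packing} yields
\[
N\le2+\frac{2(n+1)16^n\,V}{p\,h}
\le\cC^n\max\left\{\frac{Va}{p\,\eps},\ \frac{VDL^2}{p^2}\right\}.
\]
Each step costs $O(1)$ oracle calls and $\mathrm{poly}(n)$ operations. The stated
running time follows on substituting
\[
V\le\frac{5^na^nP_v}{n^{n/2}},\qquad D\le\frac{25^na^{2n}P_d}{n^n},\qquad
L\le\frac{4(a+L_2)}{a}.
\]

Now let $F$ map $\cB$ to itself. The field $\widetilde F(x)=F(x)-x$ satisfies
both assumptions with $(L_0,L_1)$ replaced by $(2,1+L_1)$ and with the same
$L_2,P_v,P_d$. On this field the algorithm returns either a point with
$\|\widetilde F\|\le\eps/2$, or a unit vector $u$ with
$\|\widetilde F(u)\|\le\eps+\langle\widetilde F(u),u\rangle$. Since
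$\langle\widetilde F(u),u\rangle=\langle F(u),u\rangle-1\le0$, the output is an
$\eps$-approximate fixed point in both cases.
\end{proof}

\begin{remark}[Path length]
On the same event, the polygon through the iterates has length at most
$1.05hN\le\cC^nV/p$. A bound of this form for the exact path is an input to the
step count in~\cite{ADDYZ}. Here the length bound is a consequence of the count.
\end{remark}

\begin{thebibliography}{ADDYZ26}

\bibitem[ADDYZ26]{ADDYZ}
I.~Attias, Y.~Dagan, C.~Daskalakis, R.~Yao, and M.~Zampetakis.
Smoothed analysis of Nash equilibrium and fixed point computation, and
efficiency of the homotopy method.
arXiv:2501.10884, January 2025. Numbering refers to the version of November 2026.

\bibitem[AG03]{AG03}
E.~L. Allgower and K.~Georg.
\emph{Introduction to Numerical Continuation Methods}. SIAM, 2003.

\bibitem[BS17]{BS17}
K.~Berg and T.~Sandholm.
Exclusion method for finding Nash equilibrium in multiplayer games.
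In \emph{AAAI}, 2017.

\bibitem[CMY78]{CMY78}
S.-N. Chow, J.~Mallet-Paret, and J.~A. Yorke.
Finding zeroes of maps: homotopy methods that are constructive with probability
one. \emph{Math. Comp.}, 32:887--899, 1978.

\bibitem[GW03]{GW03}
S.~Govindan and R.~Wilson.
A global Newton method to compute Nash equilibria.
\emph{J. Econom. Theory}, 110:65--86, 2003.

\bibitem[HPV89]{HPV89}
M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
\emph{J. Complexity}, 5:379--416, 1989.

\bibitem[Kea87]{Kea87}
R.~B. Kearfott.
Abstract generalized bisection and a cost bound.
\emph{Math. Comp.}, 49:187--202, 1987.

\bibitem[KLY76]{KLY76}
R.~B. Kellogg, T.-Y. Li, and J.~Yorke.
A constructive proof of the Brouwer fixed-point theorem and computational
results. \emph{SIAM J. Numer. Anal.}, 13:473--483, 1976.

\bibitem[KM86]{KM86}
E.~Kohlberg and J.-F. Mertens.
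On the strategic stability of equilibria.
\emph{Econometrica}, 54:1003--1037, 1986.

\bibitem[Lee25]{Lee25}
K.~Lee.
A priori bounds for certified Krawczyk homotopy tracking.
arXiv:2512.01355, 2025.

\bibitem[LH64]{LH64}
C.~E. Lemke and J.~T. Howson, Jr.
Equilibrium points of bimatrix games.
\emph{J. Soc. Indust. Appl. Math.}, 12:413--423, 1964.

\bibitem[Nas51]{Nas51}
J.~Nash.
Non-cooperative games. \emph{Ann. of Math.}, 54:286--295, 1951.

\bibitem[NS16]{NS16}
F.~Nazarov and M.~Sodin.
Asymptotic laws for the spatial distribution and the number of connected
components of zero sets of Gaussian random functions.
\emph{J. Math. Phys. Anal. Geom.}, 12:205--278, 2016. arXiv:1507.02017.

\bibitem[Rob92]{Rob92}
S.~M. Robinson.
Normal maps induced by linear transformations.
\emph{Math. Oper. Res.}, 17:691--714, 1992.

\bibitem[Rub16]{Rub16}
A.~Rubinstein.
Settling the complexity of computing approximate two-player Nash equilibria.
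In \emph{FOCS}, 2016.

\bibitem[Sca67]{Sca67}
H.~Scarf.
The approximation of fixed points of a continuous mapping.
\emph{SIAM J. Appl. Math.}, 15:1328--1343, 1967.

\bibitem[ST04]{ST04}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes
polynomial time. \emph{J. ACM}, 51:385--463, 2004.

\bibitem[XZW96]{XZW96}
Z.-B. Xu, J.-S. Zhang, and W.~Wang.
A cell exclusion algorithm for determining all the solutions of a nonlinear
system of equations. \emph{Appl. Math. Comput.}, 80:181--208, 1996.

\end{thebibliography}

\end{document}
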